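# Statistical, Communication and Computational Thresholds of Variable Selection for High-Dimensional Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selection guarantees for the sparse support vector machine (SVM) with bounded densities require every relevant coefficient to exceed $\sqrt{q/N}$, where $q$ is the sparsity and $N$ is the sample size. This is about $\sqrt q$ times what linear regression requires. We determine the true requirement for distributions with a bounded likelihood ratio to a Gaussian discriminant model. When $m$ machines exchange gradients, the smallest signal that permits exact selection is, up to logarithmic factors,
$$q^{1/4}N^{-1/2}+\min\{m^{1/2}(q/N)^{3/4},\ (q/N)^{1/2}\}.$$
It is attained in $O(\log N)$ rounds, and order $q/\log^2N$ aggregated gradients cannot improve it. The case $m=1$ gives the minimax threshold over all estimators. For polynomial-time procedures the threshold is $\sqrt{q/N}$, up to $N^{o(1)}$, even with pooled data, assuming the quantum hardness of worst-case lattice problems. When the coefficients are of order $q^{-1/2}$, selection therefore takes about $q^{5/3}$ pooled observations, $\min\{m^{2/3}q^{5/3},q^2\}$ distributed observations, and $q^2$ observations in polynomial time.

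**Keywords:** distributed learning; support vector machine; variable selection; oracle property; minimax lower bound; computational hardness

**MSC:** 62H30; 62C20; 68W15; 68Q17

## 1. Introduction

The linear support vector machine (SVM) [1] fits a hyperplane by minimizing the hinge loss. Its population target is defined without a model for the labels, and the curvature of its risk comes entirely from the density of the data on the two margin hyperplanes [2]. When there are many features, one wants to know which of them enter this target. We ask how large the nonzero coefficients must be for that to be possible. Throughout, $N$ is the sample size, $p$ the number of features, $q$ the sparsity and $m$ the number of machines.

Large samples are often split among machines that can exchange only short summaries. Jordan et al. [3] and Wang et al. [4] let one machine minimize its own loss after a linear correction by the global gradient. Distributed SVMs were studied in [5,6], and recently by Wang, Zhang and Li [7], who reach the pooled estimation rate in logarithmically many rounds. Zhou and Shen [8] combined the gradient correction with the unsmoothed hinge loss, the SCAD penalty [9] and the local linear approximation (LLA) [10]. Their aim went beyond estimation. They sought a method, cheap in both communication and computation, that identifies the relevant features as well as the pooled data allow.

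Such a result needs a minimum signal strength. Zhang et al. [11] and Zhou and Shen [8] assume that the margin densities are bounded above and below, and require coefficients larger than $q/\sqrt N$. The Euclidean error bound of Peng et al. [12] permits selection at $\sqrt{q\log p/N}$, the level that also appears in the LLA theory of Fan et al. [13]. In linear regression, $\sqrt{\log p/N}$ suffices [14], and Ref. [13] traces the extra factor $\sqrt q$ to bounding a maximum norm by a Euclidean norm. The factor has been removed for smooth losses [15,16], and by Tan et al. [17] for quantile regression with a Lipschitz conditional density. For the SVM with densities that are merely bounded, we know of no guarantee below $\sqrt{q/N}$ and no lower bound above the regression rate.

In this paper, we close this gap on a nonparametric class containing Gaussian discriminant and probit models. There are three conclusions.

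(i) With pooled data, the threshold is $q^{1/4}/\sqrt N+(q/N)^{3/4}$. It lies polynomially below the known guarantees and polynomially above the regression rate.

(ii) With gradient communication, the second term is multiplied by $\sqrt m$ until it reaches $\sqrt{q/N}$. Thus, selection has a cost of distribution, although Euclidean estimation at the rate $\sqrt{q\log p/N}$ has none.

(iii) In polynomial time, the factor $\sqrt q$ cannot be removed, under a standard lattice assumption.

Computational barriers are known for sparse principal components [18] and ill-conditioned sparse regression [19]. Ours persists with independent Gaussian features, up to a density factor $1+o(1)$, and with only one feature in doubt. It rests on the continuous learning with errors problem of Bruna et al. [20], previously applied to periodic neurons [21] and to halfspaces under the zero-one loss [22]. We also borrow the energy increment argument of Frieze and Kannan [23], the mixture bound for Gaussian signal detection [24], the use of two priors for nonsmooth functionals [25], and Gaussian conditioning [26]. Our treatment of side information on the secret is similar to that of Kim et al. [27].

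Section 2 sets up the problem. Section 3 contains the procedure, the three theorems and their proofs. Section 4 translates them into sample sizes, and Section 5 concludes.

## 2. Problem Formulation

Let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le N=mn$, be independent and identically distributed. Each machine stores $n$ observations. The first machine, called the master, stores those with $i\le n$. Put $z=y(1,x^{\mathrm T})^{\mathrm T}$, with coordinates $0,\dots,p$, and let $P$ be its law. For $\beta\in\mathbb R^{p+1}$, write $\beta_+=(\beta_1,\dots,\beta_p)^{\mathrm T}$ and
$$I_\beta=1\{z^{\mathrm T}\beta\le1\},\qquad L(\beta)=E(1-z^{\mathrm T}\beta)_+,\qquad G(\beta)=-E(zI_\beta).$$
The vector $G(\beta)$ is a subgradient of $L$. Its empirical version on a batch $B$ of observations is $\widehat G_B(\beta)$. Let $\beta^*$ minimize $L$. The task is to recover
$$S=\{0\}\cup\{j:\beta_j^*\ne0\}.$$
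This is the selection part of the oracle property. Refitting on $S$ gives the oracle estimator.

A **gradient query** consists of a vector $\beta$ and measurable functions $\phi_i$, chosen by the master. Its answer is
$$\sum_{i>n}\phi_i(z_i^{\mathrm T}\beta)z_i .$$
A **gradient protocol** makes queries adaptively and outputs a set $\widehat S$. The master may use its own data, randomization and unlimited computation.

One round of the algorithm in [8] is one query. So is an aggregated gradient of any smoothed hinge loss, or a gradient on a subsample. Receiving all local gradients separately counts as $m-1$ queries. When $m=1$, every estimator is a gradient protocol with no queries.

The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ depend only on the constant $K$ below, and $a\asymp a'$ means $ca'\le a\le Ca'$. We assume that $N$ is sufficiently large, $p\ge N$, and $q\log^3p\le cN$. Set
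$$h=\sqrt{\frac{q\log p}{N}},\qquad h_-=\sqrt{\frac{q}{N\log N}}.$$

## 3. Distributed Variable Selection for an SVM

Let $\Gamma_{\mu,\Sigma}$ be the law of $z$ when $y$ is a fair sign and $x\mid y\sim\mathcal N(y\mu,\Sigma)$. Under this law, $z_0$ is a fair sign independent of $z_+\sim\mathcal N(\mu,\Sigma)$. Fix $K\ge2$, and let $\mathcal P(q,b)$ consist of the laws satisfying the following assumptions.

**(A1)** $dP/d\Gamma_{\mu,\Sigma}\le K$ for some unknown $\mu,\Sigma$ with $\|\mu\|\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$.

**(A2)** $L$ has a minimizer with $\|\beta^*\|\le K$ and $\|\beta^*_+\|\ge2/K$.

**(A3)** $(G(\beta)-G(\beta'))^{\mathrm T}(\beta-\beta')\ge\|\beta-\beta'\|^2/K$ whenever $\beta,\beta'$ are within distance $1/K$ of $\beta^*$.

**(A4)** $|S|\le q$, and $|\beta_j^*|\ge b$ for $j\in S\setminus\{0\}$.

**Remark 1.** *Assumption (A1) holds for the Gaussian discriminant model. It also holds for a well-conditioned centered Gaussian design with an arbitrary label mechanism, where the density ratio is $2P(y\mid x)$. It makes $z$ sub-Gaussian and imposes no smoothness. Assumptions (A2) and (A3) are uniform versions of the usual conditions that the slope is nonzero and the Hessian is nondegenerate. They imply that $\beta^*$ is unique and $G(\beta^*)=0$. Since $\|\beta^*\|\le K$, a model with $q$ active features has $b\le C/\sqrt q$.*

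The procedure is outlined in Algorithm 1 and specified in the proof of Theorem 1.

**Algorithm 1: Selection by a surrogate risk with a length-corrected gradient.**

1. Compute a pilot $\bar\beta$ by distributed hard thresholding. If $b$ is large, threshold it and stop.
2. On the master, fit a law $P^\circ$ whose gradient increments near $\bar\beta$ match the local data.
3. Query two independent estimates of $G$ at the minimizer for $P^\circ$.
4. For each candidate feature set and coordinate, form the corrected gradient (3) and solve the surrogate problem (4).
5. Output the candidate that is reproduced by thresholding in all candidate supersets.

### 3.1. A Communication-Efficient Selector

**Theorem 1.** *There is a constant $C_0$ such that, if*
$$b\ge C_0\left[q^{1/4}\sqrt{\frac{\log p}{N}}+\min\{\sqrt m\,h^{3/2},\ h\}\right],\tag{1}$$
*then a gradient protocol with at most $C\log N$ queries satisfies*
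$$\sup_{P\in\mathcal P(q,b)}P(\widehat S\ne S)\le C/p.$$
*If $b\ge C_0h$, this can be achieved in polynomial time.*

**Remark 2.** *A Euclidean error of size $\sqrt{q/N}$ blurs the margin at that scale. Finer variation of the density can move a single coefficient by a comparable amount. We show that the variation that matters lies in a subspace of small dimension. In the other directions only the length of the gradient matters, and a length is easier to estimate than a vector.*

**Proof of Theorem 1.** We use Propositions 1–4 below. Reserve $\lceil n/2\rceil$ observations of the master as a batch $B_0$. From the remaining observations, take disjoint batches $B_1,B_2$ of size $\lfloor N/8\rfloor$, and at most $N/8$ further observations for the pilot. The events used below fail with total probability at most $C/p$.

*Step 1. The pilot.* Proposition 2 gives $\|\bar\beta-\beta^*\|\le r/2$, where $r=Ch$. If $b>r$, then
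$$\{0\}\cup\{j:|\bar\beta_j|>b/2\}=S.$$
This proves the last assertion, and also the theorem when $mh\ge1$. Assume from now on that $mh<1$.

*Step 2. The surrogate law.* For a law $P'$ with gradient $G'$, define
$$\mathcal D(P')=\sup\big\|[(\widehat G_{B_0}-G')(\beta)-(\widehat G_{B_0}-G')(\bar\beta)]_A\big\|.$$
The supremum is over $|A|\le3q$ and $q$-sparse $\beta$ with $\|\beta-\bar\beta\|\le r$. Proposition 3 gives $\mathcal D(P)\le\tau_1:=C\sqrt m\,h^{3/2}$.

The master chooses $P^\circ\in\mathcal P(q,b)$ with $\mathcal D(P^\circ)\le2\tau_1$ whose minimizer $\beta^\circ$ is within $r$ of $\bar\beta$. The true law satisfies both constraints with slack. Gradients and minimizers are continuous in total variation on the class, so a measurable choice is the first feasible member of a fixed countable dense subset.

Mark all objects belonging to $P^\circ$ by a circle, and put $g=G(\beta^\circ)$. Apply both bounds on $\mathcal D$ at $\beta^*$ and at $\beta^\circ$. Since $G(\beta^*)=G^\circ(\beta^\circ)=0$,
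$$\|[G^\circ(\beta^*)+g]_A\|\le6\tau_1\qquad(|A|\le3q).\tag{2}$$
Moreover, $\|\beta^*-\beta^\circ\|\le2r$. By (A4) and (1),
$$|S\setminus S^\circ|\le k:=\lceil4r^2/b^2\rceil\le C\sqrt q.$$

Two queries now give $\widehat g_l=\widehat G_{B_l}(\beta^\circ)=g+\xi_l$, $l=1,2$. Conditionally on the earlier steps, $\xi_1,\xi_2$ are independent, centered and sub-Gaussian with parameter $C/\sqrt N$.

*Step 3. Estimating one coefficient.* Let
$$\mathcal A=\{A\supseteq S^\circ:\ |A\setminus S^\circ|\le2k,\ |A|\le3q\}.$$
Fix $A\in\mathcal A$ and $j\in A\setminus\{0\}$. Let $D_A$ be the principal submatrix of $\operatorname{diag}(1,\Sigma^\circ)$ on $A$. We use *whitened coordinates on $A$*: parameters supported on $A$ are multiplied by $D_A^{1/2}$, while observations and gradients are restricted to $A$ and multiplied by $D_A^{-1/2}$. Norms on $\mathbb R^A$ change by at most a factor $\sqrt K$. The original $j$th coefficient becomes $v^{\mathrm T}\beta$ for a known $v$ with $\|v\|\le\sqrt K$.

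Apply Proposition 4 to $P^\circ$ with $r_1=2\sqrt K\,r$ and $\tau=c_*b$, where $c_*$ is a small constant. It gives a subspace $V$ containing $\beta^\circ$ and $v$, with $\dim V\le Cc_*^{-2}k\log p$. Let $\Pi$ project onto $V$, and let $w$ be any unit vector in $V^\perp$, or zero if $V^\perp$ is trivial. Define
$$\widehat\rho=\sqrt{(\widehat g_1^{\mathrm T}\Pi^\perp\widehat g_2)_+},\qquad \widetilde g=\Pi\widehat g_1+\widehat\rho\,w,\tag{3}$$
$$\widetilde\beta=\mathop{\arg\min}_{\|\beta-\beta^\circ\|\le r_1}\{L^\circ(\beta)+\widetilde g^{\mathrm T}\beta\},\qquad \widehat\beta_{A,j}=v^{\mathrm T}\widetilde\beta.\tag{4}$$

Suppose that $A\supseteq S$, and put $\rho=\|\Pi^\perp g\|$. Choose an orthogonal map $O$ that fixes $V$ pointwise and sends $\Pi^\perp g$ to $\rho w$. Then $O\beta^*$ is feasible in (4), and $v^{\mathrm T}O\beta^*=v^{\mathrm T}\beta^*$. Proposition 4 and (2) give
$$\|G^\circ(O\beta^*)+\widetilde g\|\le2\tau+C\tau_1+\|\Pi\xi_1\|+|\widehat\rho-\rho|.$$
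Optimality in (4) gives $(G^\circ(\widetilde\beta)+\widetilde g)^{\mathrm T}(\widetilde\beta-O\beta^*)\le0$. Since $r_1$ is small, (A3) for $P^\circ$ applies and yields $\|\widetilde\beta-O\beta^*\|\le C\|G^\circ(O\beta^*)+\widetilde g\|$. For the original coefficient $\beta_j^*$, we obtain
$$|\widehat\beta_{A,j}-\beta_j^*|\le C\big(\tau+\tau_1+\|\Pi\xi_1\|+|\widehat\rho-\rho|\big).\tag{5}$$
The constant here does not depend on $c_*$. Fix $c_*$ so that the first term is at most $b/4$.

*Step 4. The noise.* If a fixed matrix $M$ has rank at most $l$ and norm at most $C$, a net of its range gives
$$\|M\xi_i\|^2\le C(l+x)/N$$
with probability at least $1-e^{-x}$. There are at most $(p+1)^{2k+1}$ pairs $(A,j)$, so we take $x=Ck\log p$. Set $\varepsilon^2=C\sqrt q\log p/N$. Simultaneously for all pairs and $i=1,2$,
$$\|\Pi\xi_i\|\le\varepsilon,\qquad |(\Pi^\perp g)^{\mathrm T}\xi_i|\le\rho\varepsilon.$$

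The whitened inner product of $\xi_1$ and $\xi_2$ equals $\xi_{1,A}^{\mathrm T}D_A^{-1}\xi_{2,A}$ in the original coordinates. By block inversion, $D_A^{-1}$ minus the zero-padded matrix $D_{S^\circ}^{-1}$ is positive semidefinite, with rank at most $2k$ and norm at most $K$. Its contribution is therefore at most $\varepsilon^2$ in absolute value, for all $A$. The remaining term does not depend on $A$. Conditioning on $\xi_1$ gives
$$|\xi_{1,S^\circ}^{\mathrm T}D_{S^\circ}^{-1}\xi_{2,S^\circ}|\le C\|\xi_{1,S^\circ}\|\sqrt{\log p/N}\le\varepsilon^2.$$
Expanding (3), we find $|\widehat\rho^2-\rho^2|\le2\rho\varepsilon+3\varepsilon^2$, and hence $|\widehat\rho-\rho|\le3\varepsilon$. By (1), $\tau_1+\varepsilon\le Cb/C_0$. For large $C_0$, the right side of (5) is less than $b/2$.

*Step 5. Selection.* Put $\widehat S_A=\{0\}\cup\{j\in A\setminus\{0\}:|\widehat\beta_{A,j}|>b/2\}$. We have shown that $\widehat S_A=S$ whenever $S\subseteq A\in\mathcal A$.

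Among sets $S'$ with $|S'|\le q$ and $|S'\setminus S^\circ|\le k$, output one such that $\widehat S_A=S'$ whenever $S'\subseteq A\in\mathcal A$. The set $S$ qualifies. If $S'$ also qualifies, taking $A=S^\circ\cup S\cup S'$ shows that $S'=S$. □

**Proposition 1.** *Assume (A1), and write $\Gamma=\Gamma_{\mu,\Sigma}$. If $\|\beta\|\le2K$, $\|\beta_+\|\ge1/K$ and $\|a\|=1$, then for every $\beta'$ and integer $l\ge1$,*
$$E_\Gamma\big(|a^{\mathrm T}z|^l|I_\beta-I_{\beta'}|\big)\le C^l\,l!\,\|\beta-\beta'\|.$$
*The same holds under $P$. In particular, $\|G(\beta)-G(\beta')\|\le C\|\beta-\beta'\|$.*

**Proof of Proposition 1.** Put $\delta=\|\beta-\beta'\|$ and $U=1-z^{\mathrm T}\beta$, and condition on $z_0$. Under $\Gamma$, the variable $U$ is normal with bounded density. Regression on $U$ gives
$$z^{\mathrm T}(\beta'-\beta)=\delta(Y_1+a_1U),\qquad a^{\mathrm T}z=Y_2+a_2U.$$
Here $|a_1|,|a_2|\le C$, and $(Y_1,Y_2)$ is normal, independent of $U$, with bounded means and variances. If $\delta\le1/(2C)$, then $I_\beta\ne I_{\beta'}$ implies $|U|\le2\delta|Y_1|$. Integrating over $U$ first bounds the expectation by $C\delta E\{|Y_1|(|Y_1|+|Y_2|)^l\}$. For larger $\delta$, use $E|a^{\mathrm T}z|^l\le C^ll!$. Finally, $P\le K\Gamma$. □

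The pilot is iterative hard thresholding with an enlarged sparsity level, as in [28].

**Proposition 2.** *For $P\in\mathcal P(q,b)$, a polynomial-time protocol with $C\log N$ queries and at most $N/8$ observations gives $\|\bar\beta-\beta^*\|\le Ch$ with probability at least $1-C/p$.*

**Proof of Proposition 2.** Let $\|\beta-\beta^*\|\le K$. Assumption (A3) and monotonicity along the ray from $\beta^*$ give $G(\beta)^{\mathrm T}(\beta-\beta^*)\ge K^{-3}\|\beta-\beta^*\|^2$. Proposition 1 gives $\|G(\beta)\|\le C\|\beta-\beta^*\|$. Hence, for a small constant step size $\gamma$,
$$\|\beta-\gamma G(\beta)-\beta^*\|\le(1-2c)\|\beta-\beta^*\|.$$

Start at zero and take $R_0=\lceil C\log N\rceil$ steps. Step $t$ uses a fresh batch $B$ of size $\lceil N/\{20(R_0-t+1)^2\}\rceil$. It forms $u=\beta^{(t-1)}-\gamma\widehat G_B(\beta^{(t-1)})$ and keeps the $q'=\lceil Cq\rceil$ coordinates of largest magnitude. With probability at least $1-p^{-2}$, the gradient error has maximum norm at most $C(R_0-t+1)\sqrt{\log p/N}$.

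Let $A$ be the union of $S$ and the kept coordinates. At most $q$ coordinates of $u_A$ are discarded, and at least $q'-q$ kept coordinates lie outside $S$. Therefore
$$\|\beta^{(t)}-u_A\|\le\sqrt{q/(q'-q)}\,\|(u-\beta^*)_A\|\le c\|(u-\beta^*)_A\|.$$
It follows that
$$\|\beta^{(t)}-\beta^*\|\le(1-c)\|\beta^{(t-1)}-\beta^*\|+C(R_0-t+1)h.$$
Since $R_0h$ is small, the iterates stay within $K$ of $\beta^*$. Summing the recursion proves the claim. □

**Proposition 3.** *In Step 2, $\mathcal D(P)\le C\sqrt m\,h^{3/2}$ with conditional probability at least $1-C/p$.*

**Proof of Proposition 3.** For fixed $\beta$ and a fixed unit vector $a$, Proposition 1 and Bernstein's inequality bound the deviation of the batch mean of $a^{\mathrm T}z(I_\beta-I_{\bar\beta})$ by $C(\sqrt{rx/n}+x/n)$, with probability at least $1-2e^{-x}$. Use $1/2$-nets of the unit spheres of $\mathbb R^A$, $|A|\le3q$, and a $p^{-10}$-net of the permitted $\beta$. There are at most $p^{Cq}$ pairs, so $x=Cq\log p$ suffices for a union bound.

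If $\beta'$ is the net point nearest to $\beta$, then
$$|a^{\mathrm T}z||I_\beta-I_{\beta'}|\le|a^{\mathrm T}z|\,1\{|1-z^{\mathrm T}\beta'|\le p^{-10}\|z\|\}.$$
The event on the right has probability at most $Cp^{-9}$. By the Cauchy–Schwarz inequality, the right side has $l$th moment at most $C^ll!\,p^{-4}$. Its mean, and by Bernstein's inequality its batch mean, are at most $Cx/n$, uniformly over the nets. To finish, use $q\log p/n=mh^2$ and $mh<1$. □

The next proposition is the main structural fact. Near its minimizer, the hinge risk is approximately invariant under all rotations that fix a certain small subspace.

**Proposition 4.** *Let $P$ satisfy (A1)–(A3), and use whitened coordinates on a set $A\supseteq S$. Let $v\in\mathbb R^A$, $r_1>0$ and $\tau\ge1/N$. There is a subspace $V$ containing $\beta^*$ and $v$, with*
$$\dim V\le4+Cr_1^2\tau^{-2}\sqrt{\log N},$$
*such that*
$$\|G(O\beta)-OG(\beta)\|\le2\tau$$
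*whenever $\|\beta-\beta^*\|\le r_1$ and $O$ is an orthogonal map fixing $V$ pointwise.*

**Proof of Proposition 4.** Let $\Gamma$ be the whitened reference law on $A$, and let $f\le K$ be the density of the marginal of $P$ with respect to it. Start with the span of the intercept direction, the mean of $\Gamma$, $\beta^*$ and $v$. For any subspace $V$ containing these vectors, let $\Pi_V$ be its projection and put
$$f_V=E_\Gamma(f\mid\Pi_Vz),\qquad G_V(\beta)=-E_\Gamma\{f_Vz(I_\beta-I_{\beta^*})\}.$$
Under $\Gamma$, the vector $\Pi_V^\perp z$ is standard normal and independent of $\Pi_Vz$. Thus $G_V(O\beta)=OG_V(\beta)$. It suffices to make $\|G-G_V\|\le\tau$ on the ball.

Define the slab and its energy by
$$\mathcal M=\{|1-z^{\mathrm T}\beta^*|\le Cr_1\sqrt{\log N}\},\qquad \mathcal E(V)=E_\Gamma(f_V^21_{\mathcal M}).$$
The slab is determined by $\Pi_Vz$, and $\mathcal E(V)\le Cr_1\sqrt{\log N}$.

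Suppose the desired bound fails at $\beta$. Since $G(\beta^*)=0$, there is a unit vector $a$ such that $u=a^{\mathrm T}z(I_\beta-I_{\beta^*})$ satisfies $|E_\Gamma\{(f-f_V)u\}|>\tau$. Outside $\mathcal M$, a nonzero $u$ requires $|z^{\mathrm T}(\beta-\beta^*)|>Cr_1\sqrt{\log N}$. This has probability at most $N^{-6}$, so that region contributes at most $CN^{-3}\le\tau/2$.

Set $V'=V+\operatorname{span}(a,\beta)$. Then $u1_{\mathcal M}$ is determined by $\Pi_{V'}z$. The Cauchy–Schwarz inequality, Pythagoras' theorem and Proposition 1 give
$$\frac{\tau^2}{4}\le\big|E_\Gamma\{(f_{V'}-f_V)u1_{\mathcal M}\}\big|^2\le Cr_1\{\mathcal E(V')-\mathcal E(V)\}.$$
Each enlargement adds at most two dimensions and at least $c\tau^2/r_1$ energy. The process stops after at most $Cr_1^2\tau^{-2}\sqrt{\log N}$ enlargements. □

### 3.2. A Matching Lower Bound

From now on, constants are absolute. Let $d$ be the largest even integer not exceeding $q-2$. Write $z=(y,W,T,z')$, where $W\in\mathbb R^d$ and $T$ is coordinate $d+1$. For $\mu\in\mathbb R^d$ and a function $\eta$ with $|\eta|\le1/2$, define
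$$\frac{dP_{\mu,\eta}}{d\Gamma_{(\mu,0),I}}=1+\eta(W)\sin T.$$
Put $\mu_0=d^{-1/2}(1,\dots,1)^{\mathrm T}$. Call $\mu$ *admissible* if $\|\mu\|\le2$ and $\min_j\mu_j\ge1/(2\sqrt d)$.

For $W\sim\mathcal N(\mu,I)$, the convex function $\kappa\mapsto E(1-\kappa W^{\mathrm T}\mu)_+$ has negative derivative at zero and tends to infinity. Its second derivative is positive for $\kappa>0$. Its minimizer $\kappa(\|\mu\|)$ is therefore a positive smooth function of $\|\mu\|$. Define
$$J=E\big[\eta(W)1\{\kappa(\|\mu\|)W^{\mathrm T}\mu\le1\}\big].$$

**Lemma 1.** *If $\mu$ is admissible and $|J|\le c/\sqrt d$, then $P_{\mu,\eta}$ satisfies (A1)–(A3) with an absolute constant $K_0$, and*
$$\min_{1\le j\le d}\beta_j^*\ge c/\sqrt d,\qquad |\beta^*_{d+1}|\asymp|J|,\qquad \beta_j^*=0\quad(j>d+1).$$

**Proof of Lemma 1.** Put $\beta^\mu=(0,\kappa(\|\mu\|)\mu,0,0)$. The gradient under the reference law vanishes there. Along $\mu$ this is the definition of $\kappa$, and the orthogonal components of $z$ are centered and independent of $W^{\mathrm T}\mu$. Since $E\sin T=0$ and $E(T\sin T)=e^{-1/2}$, the only possibly nonzero coordinate of $G(\beta^\mu)$ under $P_{\mu,\eta}$ is
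$$G_{d+1}(\beta^\mu)=-e^{-1/2}J.$$

The reference Hessian is $\frac12\sum_yf_y(1)E(zz^{\mathrm T}\mid y,z^{\mathrm T}\beta=1)$, where $f_y$ is the conditional density of $z^{\mathrm T}\beta$. On a ball of fixed radius about $\beta^\mu$, we have $f_y(1)\ge c$ and $\|\beta_+\|\asymp1$. Decompose the slope part of a vector $a$ as $a_\parallel\beta_+/\|\beta_+\|+a_\perp$. The quadratic form of the Hessian is at least
$$c\left[\|a_\perp\|^2+\Big(a_\perp^{\mathrm T}(\mu,0)+\frac{a_\parallel}{\|\beta_+\|}\Big)^2+\Big(a_0-\frac{a_\parallel\beta_0}{\|\beta_+\|}\Big)^2\right]\ge c\|a\|^2.$$
The density ratio is at least $1/2$, so $L$ minus half the reference risk is convex. Hence $L$ is strongly convex on this ball. Its unique minimizer satisfies $\|\Delta\|\le C|J|$, where $\Delta=\beta^*-\beta^\mu$. This proves (A1)–(A3) and the first bound.

Strong convexity also gives $c\|\Delta\|^2\le e^{-1/2}J\Delta_{d+1}$, while Proposition 1 gives $|J|\le C\|\Delta\|$. Thus $|\Delta_{d+1}|\asymp|J|$. Finally, $z'$ is centered and independent of the other coordinates. Jensen's inequality and uniqueness show that its coefficients vanish. □

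We use Lemma 1 in the following way. Let $b\le c/\sqrt q$, let $\mu$ be admissible and let $K\ge K_0$. If $J=0$, then $P_{\mu,\eta}\in\mathcal P(q,b)$ and $d+1\notin S$. If $\eta$ is scaled so that $|J|\asymp b$ with a sufficiently large lower constant, then $P_{\mu,\eta}\in\mathcal P(q,b)$ and $d+1\in S$. We call this *scaling to $b$*.

To compute $J$, let $f$ be a normal density with bounded mean and variance of order one. Two integrations by parts give, uniformly in $u_0$,
$$\int_{u_0}^\infty\sin(\omega u)f(u)\,du=\frac{f(u_0)\cos(\omega u_0)}{\omega}+O(\omega^{-2}).\tag{6}$$

**Theorem 2.** *Let $K\ge K_0$, $q\ge\log^3N$ and $b\le c/\sqrt q$. Suppose that*
$$b\le c\left[\frac{q^{1/4}}{\sqrt N}+\min\{\sqrt m\,h_-^{3/2},\ h_-\}\right].$$
*Then every gradient protocol with at most $cq/\log^2N$ queries satisfies*
$$\sup_{P\in\mathcal P(q,b)}P(\widehat S\ne S)>1/3.$$

**Remark 3.** *Theorems 1 and 2 differ only by logarithmic factors. No computational assumption is made. Once $m\ge1/h_-$, thresholding the pilot is essentially optimal among these protocols, whatever the master can compute.*

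**Proof of Theorem 2.** It suffices to treat the two terms separately. For each, we construct two mixtures that disagree on whether $d+1\in S$. A selector with uniform error at most $1/3$ would separate them in total variation by at least $1/3-o(1)$.

*Step 1. The term $q^{1/4}/\sqrt N$.* Put $\rho=d^{1/4}/(4\sqrt N)$. Compare $\mu=\mu_0$ with $\mu=\mu_0+s$, where
$$s=\rho d^{-1/2}(\epsilon_1,-\epsilon_1,\dots,\epsilon_{d/2},-\epsilon_{d/2})^{\mathrm T}$$
and the $\epsilon_i$ are independent fair signs. All these means are admissible, and $s\perp\mu_0$. Under both hypotheses use the same function
$$\eta(W)=\zeta\{\sin(\Omega U_0)-a_\Omega\},\qquad U_0=1-\kappa(1)W^{\mathrm T}\mu_0,$$
where $\Omega=C_1/\rho$ and $a_\Omega=E_{\mu_0}\{\sin(\Omega U_0)\mid U_0\ge0\}$. By (6), $a_\Omega\asymp1/\Omega$. By construction, $J=0$ at $\mu_0$.

For $\mu=\mu_0+s$, the component of $\mu_0$ orthogonal to $\mu$ has squared length $\rho^2/(1+\rho^2)$. Integrating out the corresponding component of $W$, and then using (6), gives
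$$\big|E[\sin(\Omega U_0)1\{\kappa(\|\mu\|)W^{\mathrm T}\mu\le1\}]\big|\le Ce^{-cC_1^2}/\Omega.$$
For large $C_1$, the term $a_\Omega$ dominates and $|J|\asymp\zeta\rho$. Scaling to $b$ is possible with $\zeta\le1/4$ when $b\le c\rho$.

The conditional law of the other coordinates given $W$ is the same under both hypotheses. Thus, with $s'$ an independent copy of $s$, the chi-squared divergence for the entire sample is
$$Ee^{Ns^{\mathrm T}s'}-1=\cosh(2N\rho^2/d)^{d/2}-1\le e^{1/256}-1.$$
The total variation distance is less than $0.04$.

*Step 2. A hidden oscillation.* Draw $\mu\sim\mathcal N(\mu_0,I/N)$, and put
$$\bar\kappa=\kappa(\sqrt{1+d/N}),\qquad U=1-\bar\kappa W^{\mathrm T}\mu.$$
With probability $1-o(1)$, the vector $\mu$ is admissible and $|\kappa(\|\mu\|)-\bar\kappa|\le C\sqrt{\log N/N}$. For such $\mu$, the event in the definition of $J$ is $\{U\ge u_0\}$ with $|u_0|\le C\sqrt{\log N/N}$. Hence (6) gives
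$$E[\sin(\omega U)1\{U\ge u_0\}]\asymp1/\omega\qquad\big(C\le\omega\le c\sqrt{N/\log N}\big).\tag{7}$$
We also record the posterior law
$$\mu\mid W_1,\dots,W_N\sim\mathcal N\Big(\frac{\mu_0+\overline W}{2},\frac{I}{2N}\Big).\tag{8}$$

Let $\mathbb P_0$ be the joint law of $\mu$ and a sample from $P_{\mu,0}$. Let $\mathbb P_1$ be the corresponding law with
$$\eta(W)=\zeta\int_1^2\sin(\Omega\omega U)\,d\omega,\qquad \Omega=\frac{16}{\bar\kappa}\sqrt{\frac{N\log N}{d}}.\tag{9}$$
Since $q\ge\log^3N$, (7) applies and $J\asymp\zeta/\Omega\asymp\zeta h_-$. If $b\le c\min\{\sqrt m\,h_-^{3/2},h_-\}$, scaling to $b$ is possible with
$$\zeta\le\frac12,\qquad \frac{n\zeta^2}{\Omega}\le\frac{cd}{\log N}.\tag{10}$$
Proposition 5 completes the proof. □

**Proposition 5.** *Under (9) and (10), the outputs of a protocol with $R\le cd/\log^2N$ queries under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$.*

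**Proof of Proposition 5.** All expectations are under $\mathbb P_0$. Let $\mathbf W$ have rows $W_i^{\mathrm T}$, $i>n$. Give the master all data outside this matrix. At each query, reveal both $\mathbf W\beta_{1:d}$ and $\mathbf W^{\mathrm T}\boldsymbol\phi$, where $\boldsymbol\phi=(\phi_i(z_i^{\mathrm T}\beta))_{i>n}$. Let $\mathcal F$ contain this information and the master's randomness. It determines the output.

Let $E_r$ and $E_l$ be the spans of the vectors $\beta_{1:d}$ and $\boldsymbol\phi$, with projections $\Pi_r$ and $\Pi_l$. Both have dimension at most $R$. Given $\mu$, the matrix $\mathbf W-\mathbf 1\mu^{\mathrm T}$ is standard Gaussian. Each revealed product is a linear function of it, chosen from the past. By induction, its unrevealed block on $E_l^\perp\times E_r^\perp$ remains standard Gaussian. Consequently,
$$\mathbf W\mu\mid\mathcal F,\mu\quad\text{is normal with covariance }\|\Pi_r^\perp\mu\|^2\,\Pi_l^\perp.\tag{11}$$

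Define
$$\mathcal G=\{\|\Pi_r^\perp\mu\|^2\ge d/(8N),\ \|\mu\|\ge1/2\}.$$
By (8), given all the data and the master's randomness, $2N\|\Pi_r^\perp\mu\|^2$ is noncentral chi-squared with at least $d/2$ degrees of freedom. Also $\mathbb P_0(\|\mu\|<1/2)\le e^{-N/8}$. Thus $\mathbb P_0(\mathcal G^c)\le e^{-cd}$.

Writing $\eta_i=\eta(W_i)$, we have $d\mathbb P_1/d\mathbb P_0=MQ$, where
$$M=\prod_{i\le n}(1+\eta_i\sin T_i),\qquad Q=\prod_{i>n}(1+\eta_i\sin T_i).$$
Expand each product over subsets of indices. Subscripts $\le k$ and $>k$ restrict the size of the subset, where $k=\lfloor c_2d/\log N\rfloor$ and $c_2$ is small. The constants in (10) and in the bound on $R$ are chosen after $c_2$. We use the identity
$$MQ1_{\mathcal G}=M_{>k}Q1_{\mathcal G}+M_{\le k}Q_{>k}1_{\mathcal G}+M_{\le k}Q_{\le k}-M_{\le k}Q_{\le k}1_{\mathcal G^c}.\tag{12}$$
Note also that $\eta_i=\int e^{\mathrm i\Omega\omega U_i}\nu(d\omega)$, for a complex measure $\nu$ of total variation $\zeta$ supported on $1\le|\omega|\le2$.

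*Step 1. Large subsets on the master.* Since $|\eta_i|\le\zeta\min\{1,2/|\Omega U_i|\}$, we have $E(\eta_i^2\mid\mu)\le C\zeta^2/\Omega$ when $\|\mu\|\ge1/2$. By (10), $nE(\eta_i^2\mid\mu)\le k/(4e)$. Products of $\sin T_i$ over distinct subsets are orthogonal, so for such $\mu$,
$$E(M_{>k}^2\mid\mu)\le\sum_{l>k}\frac{(k/4e)^l}{l!}\le4^{-k}.$$
The factor $Q$ is nonnegative and has mean one given $\mu$ and the master's data. Hence the first term of (12) has $L^1$ norm at most $2^{-k}$. Since $EM=1$, we also obtain $E(|M_{\le k}|1_{\mathcal G})\le2$.

*Step 2. Large subsets on the workers.* Put $a=\Omega^2\bar\kappa^2d/(16N)=16\log N$. On $\mathcal G$, the characteristic function of (11) gives
$$|E(Q_{>k}\mid\mathcal F,\mu)|\le2^{-k}\int e^{-a\operatorname{dist}(\omega,E_l)^2}(\delta_0+2|\nu|)^{\otimes(N-n)}(d\omega),$$
where $\delta_0$ is the point mass at zero.

Every $\omega$ in this integral has norm at most $2\sqrt N$. Take an $a^{-1/2}$-net of the ball of that radius in $E_l$. It has at most $N^R$ points $u$, and by Pythagoras' theorem,
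$$e^{-a\operatorname{dist}(\omega,E_l)^2}\le e\sum_ue^{-a\|\omega-u\|^2}.$$
For each $u$ the integral factorizes. Considering $|u_i|\le1/2$ and $|u_i|>1/2$ separately, and using $2\zeta\le1$, each factor satisfies
$$e^{-au_i^2}+2\int e^{-a(\omega_i-u_i)^2}|\nu|(d\omega_i)\le1+e^{-a/4}=1+N^{-4}.$$
Thus $|E(Q_{>k}\mid\mathcal F,\mu)|\le3\cdot2^{-k}N^R=o(1)$ on $\mathcal G$, provided $R\le k/(2\log N)$. Both $M_{\le k}$ and $\mathcal G$ are determined by $(\mathcal F,\mu)$. The conditional expectation of the second term of (12) is therefore $o(1)$ in $L^1$.

*Step 3. Small subsets.* The projections of the $W_i$ onto $\mu^\perp$ are independent standard normal vectors. The smallest singular value of a $(d-1)\times2k$ standard Gaussian matrix is at least $\sqrt{d-1}-\sqrt{2k}-t$, with probability at least $1-e^{-t^2/2}$. Hence, except with probability $N^{2k}e^{-cd}$,
$$\Big\|\sum_i\omega_iW_i\Big\|^2\ge\frac d4\|\omega\|^2\quad\text{for all }2k\text{-sparse }\omega.$$
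On this event, (8) gives $|E(\prod_{i\in A}\eta_i\mid\text{data})|\le e^{-a|A|}$ for $|A|\le2k$. It follows that
$$|E(M_{\le k}Q_{\le k}\mid\text{data})-1|\le(1+e^{-a})^N-1=o(1).$$
We always have $|M_{\le k}Q_{\le k}|\le(N+1)^{2k}$. The exceptional event and the last term of (12) together contribute at most $C(N+1)^{4k}e^{-cd}$, which is $o(1)$ for small $c_2$.

We have proved that $E(MQ1_{\mathcal G}\mid\mathcal F)\to1$ in $L^1$. The likelihood ratio $\Lambda=E(MQ\mid\mathcal F)$ is at least this quantity. The total variation distance on $\mathcal F$ is thus $E(1-\Lambda)_+=o(1)$. □

### 3.3. The Threshold for Polynomial-Time Selection

The search in Step 2 of Algorithm 1 is exhaustive. We now show that no efficient procedure can replace it, under the following assumption.

**(H1)** Let $u$ be uniform on the unit sphere of $\mathbb R^\ell$, and let $g_i\sim\mathcal N(0,I_\ell)$ and $\epsilon_i\sim\mathcal N(0,1)$, all independent. Given polynomially many pairs $(g_i,\theta_i)$, no randomized polynomial-time algorithm distinguishes, with constant advantage for all large $\ell$, between
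$$\theta_i=6\sqrt\ell\,g_i^{\mathrm T}u+\epsilon_i\pmod{2\pi}$$
and independent phases $\theta_i$ uniform on $[0,2\pi)$.

**Remark 4.** *This is continuous learning with errors, with frequency $\gamma=6\sqrt{\ell/(2\pi)}$ and noise width $1/\sqrt{2\pi}$ in the normalization of [20]. Bruna et al. [20] treat every $\gamma\ge2\sqrt\ell$ and width in $(0,1)$ whose ratio is polynomially bounded. They prove that an efficient distinguisher gives efficient quantum algorithms for the worst-case lattice problems GapSVP and SIVP, within polynomial factors. Thus, (H1) follows from the standard hardness assumption for these problems. As usual, real numbers are handled to polynomially many bits, and the negligible rounding errors are suppressed.*

**Theorem 3.** *Assume (H1) and $K\ge K_0$. Fix $c_1\in(0,1)$ and $\delta>0$. Let $q=\lfloor N^{c_1}\rfloor$, $N\le p\le N^{O(1)}$, and*
$$b\le\min\{c/\sqrt q,\ N^{-\delta}\sqrt{q/N}\}.$$
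*No randomized polynomial-time procedure, even with access to all the data, has $\sup_{P\in\mathcal P(q,b)}P(\widehat S\ne S)\le1/3$ for all large $N$.*

**Remark 5.** *The hard laws have smooth positive densities within a factor $1+o(1)$ of a Gaussian discriminant model with identity covariance. They satisfy the density and Hessian conditions of [8,11]. Hence, under (H1), these conditions cannot yield selection polynomially below $\sqrt{q/N}$ for polynomially many LLA steps, for debiasing, or for any other efficient method. For $c_1>1/2$, efficient selection fails even at $b=c/\sqrt q$. This gives a computational reason for the restriction $c_1<1/2$ in those papers.*

**Proof of Theorem 3.** The class grows as $b$ decreases. We may therefore assume that $\delta<c_1$ and that $b$ equals its upper bound. Put
$$\ell=\lceil N^\delta\rceil,\qquad \lambda=\sqrt{d/(8N)},\qquad \Omega=\frac{6\sqrt\ell}{\bar\kappa\lambda}.$$
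Use the Gaussian prior of Section 3.2, now with $\eta(W)=\zeta\sin(\Omega U)$. Since $\ell\log N=o(d)$, (7) applies and $J\asymp\zeta/\Omega$. Scaling to $b$ gives $\zeta=Cb\Omega=O(N^{-\delta/2})$.

A selector with error at most $1/3$ distinguishes this mixture from the one with $\eta=0$, with advantage $1/3-o(1)$. We generate the two mixtures from the two cases of (H1).

*Step 1. Embedding the secret.* Independently draw
$$v\sim\mathcal N(\mu_0,I/N),\qquad \sigma\sim\mathcal N(0,1/(2N)),\qquad \rho^2\sim\chi^2_{d-1}/(2N).$$
Draw $O$ uniformly among the orthogonal $d\times d$ matrices with last column $v/\|v\|$. Extend each $g_i$ to $\bar g_i\in\mathbb R^d$ by fresh standard normal coordinates, and set $W_i=v+O\bar g_i$.

Except with probability $e^{-cd}$, we have $\rho\ge\lambda$. For the analysis only, define
$$s=O\big(\lambda u^{\mathrm T},\sqrt{\rho^2-\lambda^2},0,\dots,0,\sigma\big)^{\mathrm T},\qquad \mu=\frac{\mu_0+\overline W}{2}+s.$$
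On the exceptional event, replace $\lambda$ by $\rho$ in this definition and let the reduction answer arbitrarily.

Given $v$, the vector $s$ is $\mathcal N(0,I/(2N))$. Given $(v,O,u,\rho,\sigma)$, the vectors $O\bar g_i$ are independent and standard normal. Hence $s$ is independent of $(W_1,\dots,W_N)$. By (8), the pair $(\mu,(W_i))$ has the same law as $(v,(W_i))$. That is, $\mu$ has the required prior, and given $\mu$ the $W_i$ are independent $\mathcal N(\mu,I)$ vectors.

*Step 2. Generating the test feature.* We have
$$W_i^{\mathrm T}s=\|v\|\sigma+\sqrt{\rho^2-\lambda^2}\,\bar g_{i,\ell+1}+\sigma\bar g_{i,d}+\lambda g_i^{\mathrm T}u.$$
Only the last term is unknown. Therefore $\Omega U_i=\alpha_i-6\sqrt\ell\,g_i^{\mathrm T}u$, where the reduction can compute $\alpha_i$. With $\varphi$ the standard normal density, draw $T_i$ by rejection sampling from
$$\varphi(t)\{1+e^{1/2}\zeta\sin(\alpha_i-\theta_i)\sin t\}.$$
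Complete each observation with an independent fair sign $y_i$ and standard normal coordinates $z_i'$.

If the phases are uniform, the $T_i$ are standard normal and independent of the other coordinates, so the sample comes from $P_{\mu,0}$. Otherwise, $\alpha_i-\theta_i=\Omega U_i-\epsilon_i$ modulo $2\pi$. Averaging over $\epsilon_i$ gives the density
$$\varphi(t)\{1+\zeta\sin(\Omega U_i)\sin t\},$$
so the sample comes from $P_{\mu,\eta}$.

Since $N$ and $p$ are polynomial in $\ell$, running the selector and checking whether $d+1\in\widehat S$ contradicts (H1). □

## 4. Comparison of Sample Sizes

Table 1 solves the thresholds for $N$ when $b\le c/\sqrt q$ and $p,q$ are polynomial in $N$. The entries follow from the theorems; no simulations are involved.

**Table 1.** Sample size needed for exact selection. Logarithmic factors are omitted in the first two rows, and factors $N^{o(1)}$ in the last.

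| Procedures | General $b$ | $b=c/\sqrt q$ |
|---|---|---|
| All estimators, pooled data | $\sqrt q\,b^{-2}+qb^{-4/3}$ | $q^{5/3}$ |
| Gradient protocols with at most $cq/\log^2N$ queries | $\sqrt q\,b^{-2}+\min\{m^{2/3}qb^{-4/3},qb^{-2}\}$ | $\min\{m^{2/3}q^{5/3},q^2\}$ |
| Polynomial time, under (H1) | $qb^{-2}$ | $q^2$ |

For $b=c/\sqrt q$, we make three observations.

(i) Thresholding the pilot misclassifies at most $Ch^2/b^2$ features, which is $o(q)$ as soon as $N\gg q\log p$. The larger sample sizes are the price of exact selection.

(ii) The cost of distribution grows until $m$ reaches $\sqrt q$. In this range, the lower bound holds even if the master sees every local gradient separately for $c\sqrt q/\log^2N$ rounds.

(iii) Among polynomial-time procedures, pooling the data does not improve the exponent. The distributed pilot already attains it for every $m$.

## 5. Conclusions

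We determined, up to logarithmic factors, the signal strength needed to select the features of a sparse SVM whose density is dominated by a Gaussian discriminant model. The answer covers pooled data and gradient communication among any number of machines. The usual requirement $\sqrt{q/N}$ can be improved by a polynomial factor, but the improvement shrinks as the data are divided, and under (H1) it is unavailable in polynomial time.

Three limitations remain. The improved upper bound uses the Gaussian reference law and known values of $q$, $b$ and $K$. The dependence on $m$ is proved for gradient protocols, and its extension to arbitrary short messages is open. The logarithmic factors have not been optimized.
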